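\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{statement}[theorem]{Statement}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\E}{\mathbb{E}}

\title{Why Is Attention Naturally Sparse?\\
Two Inequalities Give the Exact Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse attention discards the small entries of the attention matrix. The main
theorem of Deng, Song, Xiong and Yang quantifies how small they are. For $n$
tokens in $\R^d$ with independent bounded entries, with probability $1-\delta$
every row has at most $k$ entries above
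$n^{-1}\exp(O(R)\sqrt{\log(n(n-k)d/\delta)})$, where $R$ measures the size of
the inputs and weights. We give {\bf a proof that consists of two inequalities
and uses no concentration bound}.
\begin{itemize}
\item Cauchy--Schwarz and the fact that each row sums to one give the threshold
$1/(k+1+(n-k-1)e^{-2dR})$, which implies the theorem.
\item This threshold is exactly optimal under the theorem's hypotheses, for all
values of the parameters. The unspecified constant in $O(R)$ must depend on $d$,
and our proof gives its best order.
\item The entrywise approximation of attention by $\Omega(n^C)$ entries per row
follows in one more line.
\end{itemize}
\end{abstract}

\section{Introduction}

A transformer \cite{vsp17} compares every token with every other token, so the
cost of attention is quadratic in the context length $n$. Sparse attention
\cite{cgrs19,kkl20} lowers this cost by keeping a few entries in each row of the
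attention matrix.

Deng, Song, Xiong and Yang \cite{dsxy24} proposed a theoretical account of this
practice. Their main theorem (Theorem 4.3 there, Statement~\ref{st:main} below)
says that all but $k$ entries of each row lie below an explicit threshold, which
is $n^{-1+o(1)}$ when the other parameters are fixed. Their argument applies
Hoeffding's inequality along each row of the weight matrix and introduces a
shifted attention matrix to handle the means. It then takes union bounds for the
softmax numerator and denominator, and merges the two estimates. This leads to
our question:
\begin{center}
\emph{How much of this is needed to prove the theorem at full strength?}
\end{center}

{\bf Our Contributions.} None of these steps is needed.
\begin{itemize}
\item We prove the theorem from {\bf two deterministic inequalities}, with no
auxiliary lemma and no use of independence. The entire proof is in
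Section~\ref{sec:main}.
\item We show that {\bf the short proof loses nothing}: every threshold valid
under the same hypotheses is at least ours. The theorem is true when the constant
in its $O(R)$ may depend on the dimension $d$. It is false with a universal
constant, even for uniformly random signs (Section~\ref{sec:tight}).
\item We deduce the $n^C$ approximation bound named in the title of
\cite{dsxy24} (Section~\ref{sec:approx}).
\item As a supplement, we show what is gained by adding a mean-zero hypothesis,
including a dimension-free bound for a single row (Section~\ref{sec:centered}).
\end{itemize}

\section{Related Work}

\paragraph{Sparsity and Truncation of Attention.}
The only earlier argument for Statement~\ref{st:main} that we know of is the one
in \cite{dsxy24}. Yang and Li \cite{yl26} count the weights above a threshold of
the same shape in a probabilistic model for the logits, and they distinguish
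sparse weights from compressible attention. Tzachristas et al.\ \cite{tdt25}
bound the error of top-$k$ truncation in total variation. Their gap bound splits
a sorted row into a head and a tail, as our second inequality does.

\paragraph{Softmax with Bounded Logits.}
It is well known that bounded logits force softmax weights of order $1/n$. Hahn
\cite{hahn20} used this to limit the influence of a single token. The work
closest to our proof is that of Veli\v{c}kovi\'c, Perivolaropoulos, Barbero and
Pascanu \cite{vpbp25}. Their Lemma 2.1 bounds each weight by $e^{\Delta}/n$ when
the logits have spread $\Delta$, and they also bound the spread by norms of the
inputs and weights. The estimate $e^{2dR}/n$ below is an instance of that
argument, and we claim no novelty for it. Rows with two logit values, which we
use as an extremal example, appear in \cite{vpmt25,tdt25}. What we add is the
exact threshold for every $k$, and the finding that this elementary route can
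replace the concentration argument of \cite{dsxy24} with no loss.

\paragraph{Attention with Random Inputs.}
Our counterexample with random signs pairs an unusually large query with
unusually large keys. This effect is studied for Gaussian tokens in
\cite{yang26}. The supplement on mean-zero inputs uses the standard Gaussian
linearization of a square, familiar from the proof of the Hanson--Wright
inequality in \cite{rv13}.

\section{Preliminary}

We use the setting of \cite{dsxy24}. Throughout, $1\le k<n$ are integers, $B>0$
and $\delta\in(0,0.1)$. (For $k=n$ the sparsity claim is vacuous.) Logarithms are
natural, $\one\in\R^d$ is the all-ones vector, and $\|M\|_\infty$ is the largest
absolute value of an entry of $M$.

{\bf Assumption.} The input $X\in\R^{n\times d}$ has rows $x_1,\dots,x_n$, which
we view as column vectors. We call $X$ \emph{admissible} if its entries are
independent and the event
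\[
\cE:=\{\|X\|_\infty\le B\}
\]
has probability at least $1-\delta$. The bound on the entries has to be read as
one joint event, since otherwise the theorem fails already for $d=1$
(Appendix~\ref{app:joint}).

{\bf Attention Computation.} Given query and key weights
$W_Q,W_K\in\R^{d\times d}$, put
\[
W:=\frac{W_QW_K^\top}{\sqrt d},\qquad R:=B^2\|W\|_F,\qquad
A_{ij}:=\exp(x_i^\top Wx_j),\qquad
P_{ij}:=\frac{A_{ij}}{\sum_{l=1}^nA_{il}}.
\]
Thus $P$ is the attention matrix, written $D^{-1}A$ in \cite{dsxy24}. Every
$W\in\R^{d\times d}$ can occur: take $W_Q=\sqrt d\,W$ and $W_K=I$.

\subsection{Attention Sparsity}

\begin{definition}
A vector is \emph{$(\epsilon,k)$-sparse} if at most $k$ of its entries exceed
$\epsilon$ in absolute value. We also set
\[
L:=\log(n(n-k)d/\delta),\qquad T:=\exp(\sqrt L).
\]
\end{definition}

Here is the theorem to be proved. We write $c$ for the constant in $O(R)$, which
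\cite{dsxy24} leaves unspecified.

\begin{statement}[{\cite[Theorem 4.3]{dsxy24}, with constant $c$}]\label{st:main}
For every admissible $X$, every $W$ and every $\epsilon\ge T^{cR}/n$, with
probability at least $1-\delta$ all rows of $P$ are $(\epsilon,k)$-sparse.
\end{statement}

\subsection{Sparse Attention and Approximation}

For each row $i$, choose a set $J_i\subseteq[n]$ of at least $k$ indices. The
choice may depend on $X$, so top-$k$ selection with any treatment of ties is
included. The sparse attention matrix is
\[
P^{\rm spar}_{ij}:=\frac{A_{ij}}{\sum_{l\in J_i}A_{il}}\quad(j\in J_i),
\qquad P^{\rm spar}_{ij}:=0\quad(j\notin J_i).
\]

\section{Theoretical Insight I: Sparsity from Two Inequalities}\label{sec:main}

\begin{theorem}[Main result]\label{thm:main}
On the event $\cE$, every row of $P$ is $(\epsilon_*,k)$-sparse, where
\[
\epsilon_*:=\frac{1}{k+1+(n-k-1)e^{-2dR}}.
\]
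Consequently, Statement~\ref{st:main} holds whenever $c\ge 2d/\sqrt L$. In
particular, it holds for all $n,k,\delta,B$ with $c=c_d:=2d/\sqrt{\log(20d)}$.
\end{theorem}

\begin{proof}
On $\cE$ every $x_i$ has length at most $B\sqrt d$, so Cauchy--Schwarz gives
\begin{equation}\label{eq:one}
|x_i^\top Wx_j|\le\|x_i\|_2\,\|W\|_F\,\|x_j\|_2\le dR .
\end{equation}
Hence any two entries in a row of $P$ are within a factor $e^{2dR}$ of each
other. Let $p$ be the $(k+1)$-st largest entry of the row. The $k+1$ largest
entries are at least $p$, the others are at least $e^{-2dR}p$, and the row sums
to one. Therefore
\begin{equation}\label{eq:two}
1\ge(k+1)\,p+(n-k-1)\,e^{-2dR}p ,
\end{equation}
which says that $p\le\epsilon_*$.

For the consequences, note that $\epsilon_*\le e^{2dR}/n\le T^{cR}/n$ when
$c\ge2d/\sqrt L$, and that $L\ge\log(20d)$.
\end{proof}

{\bf Remark.} For fixed $d$ and $R$, our threshold is $O(1/n)$, whereas the
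threshold of \cite{dsxy24} is $e^{O(\sqrt{\log n})}/n$. For fixed $d$,
Statement~\ref{st:main} holds with \emph{any} constant $c>0$ once $n$ is large
enough, uniformly in $k$, $\delta$ and $R$.

\section{Theoretical Insight II: The Short Proof Loses Nothing}\label{sec:tight}

Inequality~\eqref{eq:one} ignores independence and costs a factor $d$, so one
might expect a concentration argument to prove more. Under the stated hypotheses
it cannot.

\subsection{The Threshold Is Exact}

\begin{theorem}\label{thm:tight}
The following hold.
\begin{itemize}
\item Part 1. For all $n,k,d,\delta,B$ and every value of $R\ge0$, there are an
admissible $X$ and a matrix $W$ with that value of $R$ such that, with
probability one, the first row of $P$ is not $(\epsilon,k)$-sparse for any
$\epsilon<\epsilon_*$.
\item Part 2. If Statement~\ref{st:main} holds in dimension $d$ for all
$n,k,\delta$ with a constant $c$, then $c\ge d/(3\sqrt{\log(120d)})$. Thus $c_d$
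is within a factor $8$ of the best constant.
\end{itemize}
\end{theorem}

\begin{proof}
{\bf Proof of Part 1.} Take $W=\frac{R}{B^2d}\one\one^\top$, so that
$B^2\|W\|_F=R$. Let $x_j=B\one$ for $j\le k+1$ and $x_j=-B\one$ otherwise.
Constant random variables are independent, so $X$ is admissible. The first row
has $k+1$ logits equal to $dR$, and its other logits equal $-dR$. Hence $k+1$ of
its entries equal $\epsilon_*$.

{\bf Proof of Part 2.} Take $n=3$, $k=1$, $\delta=1/20$ and $R=1/d$, so that
$L=\log(120d)$. Part 1 forces $T^{cR}\ge3\epsilon_*$, that is,
\[
\exp(c\sqrt L/d)\ge\frac{3}{2+e^{-2}}>1.4>e^{1/3}.
\]
The ratio of $c_d$ to the resulting lower bound is
$6\sqrt{\log(120d)/\log(20d)}$. This is largest at $d=1$, where it is less
than $8$.
\end{proof}

{\bf Discussion.} By Part 1, any threshold that is a function of
$n,k,d,\delta,B,R$ and is valid for all admissible inputs is at least
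$\epsilon_*$. So whatever dependence one allows in the constant $c$,
Statement~\ref{st:main} {\bf either follows from Theorem~\ref{thm:main} or is
false}. The same is true if the conclusion is required only for one prescribed
row.

\subsection{A Universal Constant Fails Even for Random Signs}

The input above is deterministic. Dependence on $d$ is also unavoidable for
centered, identically distributed entries with $R=1$.

\begin{theorem}\label{thm:signs}
Let $d\ge4$ and $n=4^d$. Let $X$ have independent uniform $\pm1$ entries, and let
$W=\one\one^\top/d$, so that $B=R=1$. With probability at least $1/2$, some row
of $P$ has more than $\sqrt n/2$ entries that are at least $n^{-3/4}/4$.
\end{theorem}

The proof, in Appendix~\ref{app:signs}, looks at the tokens equal to $\one$. For
fixed $c$ and $\delta$ we have $T^{cR}/n=n^{-1+o(1)}$ in this example. So for
large $d$, Statement~\ref{st:main} fails for every $k\le\sqrt n/2$.

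{\bf Remark.} In \cite{dsxy24}, the dependence on $d$ enters through the appendix
lemma on concentration of $QK^\top$. There the sum of the $d$ row norms of $W$ is
bounded by $O(\|W\|_F)$, which hides a factor of up to $\sqrt d$. The lemma also
produces a mean term, which is later dropped by shift invariance of softmax. That
term depends on the key index, so it is not a constant shift of the row. Our
proof needs neither step.

\section{Theoretical Insight III: \texorpdfstring{$n^C$}{n\^{}C}-Sparsity in One Line}
\label{sec:approx}

For their Theorem 6.1, the authors of \cite{dsxy24} estimate
$\|P^{\rm spar}-P\|_\infty$ by $k^{-1}\exp(O(R)\sqrt{\log(nd/\delta)})$, using
two further lemmas with ten parts in total. Inequality~\eqref{eq:one} gives this
directly, with no dependence on $n$ in the exponent.

\begin{theorem}\label{thm:approx}
On $\cE$ we have $\|P^{\rm spar}-P\|_\infty\le e^{2dR}/k$. In particular, let
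$k=\Omega(n^C)$ with $C\in(0,1)$. The error is $O(n^{-C})$ for fixed $d$ and $R$,
and it is at most $n^{-C+o(1)}$ whenever $dR=o(\log n)$.
\end{theorem}

\begin{proof}
By \eqref{eq:one}, both $P_{ij}$ and $P^{\rm spar}_{ij}$ lie in the interval
$[0,\,e^{dR}/(ke^{-dR})]$.
\end{proof}

{\bf Discussion.} Like the proof in \cite{dsxy24}, this gives a vanishing upper
bound on the entrywise error of the attention matrix. We do not claim that the
error itself is monotone in $n$, or that it stays small after multiplication by
the value matrix. Indeed, the retained entries of row $i$ carry mass at most
$|J_i|e^{2dR}/n$ under $P$. See \cite{tdt25,yl26} for the approximation of
outputs.

\section{Theoretical Insight IV: What Centered Inputs Add}\label{sec:centered}

Independence becomes useful if the entries also have mean zero. This is not a
hypothesis of Statement~\ref{st:main}, and nothing above depends on this section.

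\begin{theorem}\label{thm:centered}
Suppose that the entries of $X$ are mutually independent, have mean zero, and lie
in $[-B,B]$ almost surely.
\begin{itemize}
\item Part 1. The conclusion of Statement~\ref{st:main} holds with $c=6\sqrt d$.
\item Part 2. For each fixed row $i$, with probability at least $1-\delta$,
\[
\max_{j\ne i}P_{ij}\le\frac{1}{n-1}
\exp\Big(R\sqrt{8\log(3/\delta)\log(2n/\delta)}\Big).
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:centered}.

{\bf Discussion.} The order $\sqrt d$ in Part 1 is optimal: for fixed $\delta$,
Theorem~\ref{thm:signs} has $L=O(d)$ and forces $c\sqrt L=\Omega(d)$. Part 2
shows that one row is $(T^{cR}/(n-1),1)$-sparse with $c=4\sqrt{\log(3/\delta)}$,
which does not depend on $d$. Applying Part 2 with $\delta/n$ covers all rows at
the threshold $e^{O(R\log(n/\delta))}/(n-1)$, with a universal constant. By
Theorem~\ref{thm:signs}, the order $\log n$ in this exponent cannot be lowered.

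\section{Conclusion and Future Discussion}

The main theorem of \cite{dsxy24} follows from inequalities~\eqref{eq:one}
and~\eqref{eq:two}, and a single input makes both of them equalities.

{\bf Takeaway 1: Boundedness alone explains the theorem.} Independence without
control of the means does not improve the threshold at all.

{\bf Takeaway 2: This form of sparsity comes from flat rows.} For fixed $d$ and
$R$, the entries are small because all of them are of order $1/n$.

{\bf Future Direction: The exact threshold for centered inputs.}
Theorem~\ref{thm:centered} has the right order in $d$, but we have not determined
the optimal joint dependence on $n,k,d,\delta$ and $R$ in that model.

\appendix
\bigskip
\begin{center}\textbf{\LARGE Appendix}\end{center}

\section{Counterexamples}

\subsection{Random Signs}\label{app:signs}

\begin{proof}[Proof of Theorem~\ref{thm:signs}]
Let $N$ be the number of indices $j$ with $x_j=\one$, and let
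$Z:=\sum_{j=1}^n e^{\langle\one,x_j\rangle}$.

The variable $N$ is binomial with mean $n2^{-d}=\sqrt n$ and variance at most
$\sqrt n$. Chebyshev's inequality gives $\Pr[N\le\sqrt n/2]\le4/\sqrt n\le1/4$.
Also $\E Z=n(\cosh1)^d$, so Markov's inequality gives
$\Pr[Z>4n(\cosh1)^d]\le1/4$.

With probability at least $1/2$ neither event occurs. In that case, choose $i$
with $x_i=\one$. Then $x_i^\top Wx_j=\langle\one,x_j\rangle$ for every $j$. Each
of the $N>\sqrt n/2$ indices $j$ with $x_j=\one$ therefore satisfies
\[
P_{ij}=\frac{e^d}{Z}\ge\frac1{4n}\Big(\frac{e}{\cosh1}\Big)^d
\ge\frac{2^{d/2}}{4n}=\frac{n^{-3/4}}{4},
\]
where the third step uses $e/\cosh1=2/(1+e^{-2})>\sqrt2$.
\end{proof}

\subsection{Boundedness Must Hold Jointly}\label{app:joint}

Suppose we required only that each entry separately lies in $[-B,B]$ with
probability $1-\delta$. Take $d=B=k=1$, $n=100$ and $\delta=1/20$. Let the
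entries independently equal $t>1$ with probability $\delta$ and $1$ otherwise,
and let $W=t^{-1/2}$.

The number $N$ of entries equal to $t$ satisfies $\Pr[N\le1]<0.04$, and
$\Pr[N>50]\le0.1$ by Markov's inequality. So $2\le N\le50$ with probability
greater than $0.8$. On this event, as $t\to\infty$, every row of $P$ has $N$
entries tending to $1/N\ge1/50$. But $R\to0$, so $T^{cR}/n\to1/100$ for any fixed
$c$. Hence Statement~\ref{st:main} would fail for every $c$.

\section{Centered Inputs}\label{app:centered}

In this appendix, $X$ satisfies the hypotheses of Theorem~\ref{thm:centered}.

\subsection{Probability Tools}

\begin{fact}[Hoeffding \cite{hoe63}]\label{fac:hoeffding}
Let $Y\in\R^m$ have independent mean-zero entries in $[-B,B]$. For all
$w\in\R^m$ and $b>0$,
\[
\E e^{\langle w,Y\rangle}\le e^{B^2\|w\|_2^2/2},\qquad
\Pr\big[\langle w,Y\rangle>B\|w\|_2\sqrt{2b}\big]\le e^{-b}.
\]
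\end{fact}

\begin{lemma}\label{lem:norm}
Let $x$ be a row of $X$, let $M\in\R^{d\times d}$ be fixed, and let $a>0$. Then
\[
\Pr\big[\|Mx\|_2>2\sqrt a\,B\|M\|_F\big]\le\sqrt2\,e^{-a}.
\]
\end{lemma}

\begin{proof}
We may assume $M\ne0$. Let $g$ be a standard Gaussian independent of $x$. For a
unit vector $u$,
\[
\E\exp\Big(\frac{\langle u,x\rangle^2}{4B^2}\Big)
=\E\exp\Big(\frac{g\langle u,x\rangle}{\sqrt2B}\Big)
\le\E e^{g^2/4}=\sqrt2,
\]
where the first step uses $\E e^{tg}=e^{t^2/2}$, and the second applies
Fact~\ref{fac:hoeffding} given $g$. The ratio $\|Mx\|_2^2/\|M\|_F^2$ is a convex
combination of the numbers $\langle u,x\rangle^2$, where $u$ ranges over the
normalized nonzero rows of $M$. By convexity,
$\E\exp(\|Mx\|_2^2/(4B^2\|M\|_F^2))\le\sqrt2$. Markov's inequality finishes the
proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:centered}}

\begin{proof}
Put $b:=\log(2n/\delta)$. Since $L\ge\log(n/\delta)\ge\log2$, we have $b\le2L$.

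{\bf Proof of Part 1.} By Lemma~\ref{lem:norm} and a union bound, with
probability at least $1-\delta$ we have $\|Wx_j\|_2\le2\sqrt b\,B\|W\|_F$ for all
$j$. Then $|x_i^\top Wx_j|\le2\sqrt{db}\,R$ for all $i,j$. Using this in place of
\eqref{eq:one}, the proof of Theorem~\ref{thm:main} gives a threshold of at most
$e^{4\sqrt{db}\,R}/n\le T^{6\sqrt d\,R}/n$.

{\bf Proof of Part 2.} Put $v:=W^\top x_i$ and
$\bar x:=\frac1{n-1}\sum_{l\ne i}x_l$. The inequality of arithmetic and geometric
means gives $\sum_{l\ne i}A_{il}\ge(n-1)e^{\langle v,\bar x\rangle}$. Hence
\[
P_{ij}\le\frac{e^{\langle v,\,x_j-\bar x\rangle}}{n-1}.
\]
Fix $j\ne i$ and condition on $x_i$. The exponent is a linear form in the entries
of the other rows, and its coefficient vector has squared length
$(1-\frac1{n-1})\|v\|_2^2\le\|v\|_2^2$. By Fact~\ref{fac:hoeffding} and a union
bound over $j\ne i$, all these exponents are at most $B\|v\|_2\sqrt{2b}$, except
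with probability at most $\delta/2$.

Now let $a:=\log(3/\delta)$. Lemma~\ref{lem:norm} gives
$\|v\|_2\le2\sqrt a\,B\|W\|_F$, except with probability at most
$\sqrt2\,\delta/3<\delta/2$. When both bounds hold, every exponent is at most
$R\sqrt{8ab}$.
\end{proof}

\begin{thebibliography}{VPMT25}

\bibitem[CGRS19]{cgrs19}
R.~Child, S.~Gray, A.~Radford and I.~Sutskever.
Generating long sequences with sparse transformers. arXiv:1904.10509, 2019.

\bibitem[DSXY24]{dsxy24}
Y.~Deng, Z.~Song, J.~Xiong and C.~Yang.
How sparse attention approximates exact attention? Your attention is naturally
$n^C$-sparse. arXiv:2404.02690, 2024.

\bibitem[Hah20]{hahn20}
M.~Hahn. Theoretical limitations of self-attention in neural sequence models.
\emph{Transactions of the ACL}, 8:156--171, 2020.

\bibitem[Hoe63]{hoe63}
W.~Hoeffding. Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

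\bibitem[KKL20]{kkl20}
N.~Kitaev, {\L}.~Kaiser and A.~Levskaya.
Reformer: The efficient transformer. In \emph{ICLR}, 2020.

\bibitem[RV13]{rv13}
M.~Rudelson and R.~Vershynin.
Hanson--Wright inequality and sub-gaussian concentration.
\emph{Electronic Communications in Probability}, 18, 2013.

\bibitem[TDT+25]{tdt25}
G.~Tzachristas, L.~Deng, I.~Tzachristas, G.~Zhang and R.~Chen.
A mathematical theory of top-$k$ sparse attention via total variation distance.
arXiv:2512.07647, 2025.

\bibitem[VPBP25]{vpbp25}
P.~Veli\v{c}kovi\'c, C.~Perivolaropoulos, F.~Barbero and R.~Pascanu.
Softmax is not enough (for sharp size generalisation). In \emph{ICML}, 2025.
arXiv:2410.01104.

\bibitem[VPMT25]{vpmt25}
P.~Vasylenko, H.~Pitorro, A.~F.~T.~Martins and M.~Treviso.
Long-context generalization with sparse attention. arXiv:2506.16640, 2025.

\bibitem[VSP+17]{vsp17}
A.~Vaswani et al. Attention is all you need. In \emph{NeurIPS}, 2017.

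\bibitem[Yan26]{yang26}
N.~Yang. Gaussian self-attention at long contexts: Sharp rates, score rank, and
causal masks. arXiv:2611.40895, 2026.

\bibitem[YL26]{yl26}
C.~Yang and X.~Li. Beyond sparse weights: When is attention compressible?
arXiv:2608.21541, 2026.

\end{thebibliography}

\end{document}
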